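# Truncation without loss of accuracy in sequential estimation for the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential estimation of the drift of the Cox–Ingersoll–Ross process when observation must end by a fixed time $T$. For each scalar parameter, a suitably truncated estimator is shown to keep the accuracy $\sigma/H$ of the untruncated one, with no remainder, for all thresholds $H$ up to an explicit value. For the two-dimensional parameter, a single stopping rule gives a non-asymptotic bound with the optimal leading constant, without the Feller condition. The previously guaranteed constant is always more than four times larger. Finally, for intervals and smooth parameter sets we find the second term, of order $T^{-4/3}$, of the minimax risk over all sequential procedures with mean duration at most $T$. A truncated procedure attains it.

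## 1. Introduction

### 1.1. Motivations

We consider the Cox–Ingersoll–Ross (CIR) process
$$dX_t=(a-bX_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad X_0=x>0,\tag{1.1}$$
where $W$ is a Brownian motion and $\sigma>0$ is known. The problem is to estimate $a>0$, $b>0$ or both, with a mean square accuracy known in advance, from observations that stop no later than $T$.

The process is a standard model for interest rates (Cox, Ingersoll and Ross 1985) and volatility (Heston 1993). The asymptotic theory of its maximum likelihood estimator (MLE) is due to Overbeck (1998) and Ben Alaya and Kebaier (2013). Poberezhets and Ralchenko (2026) found the asymptotic risk of moment estimators for all $a,b>0$, but these estimators are not efficient.

A prescribed accuracy can be obtained by stopping when the observed information reaches a level $H$. See Liptser and Shiryaev (2001) and, for (1.1), Novikov, Shiryaev and Kordzakhia (2024) and Ben Alaya, Ngô and Pergamenchtchikov (2025a). Such stopping times are unbounded, which motivates truncated procedures (Konev and Pergamenshchikov 1990).

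The closest work is Ben Alaya, Ngô and Pergamenchtchikov (2025b), cited below as BNP. To our knowledge it contains the best guarantees for truncated procedures in this model.

* For $b\in[b_{\min},b_{\max}]$ with $b_{\min}>0$, their Theorem 2.1 bounds the risk by
$$\frac{\sigma}{H}+\frac{T^p\,\mathbf U_p}{(aT/b_{\max}-H)^{2p}},\qquad T\ge1,\quad H<aT/b_{\max},\quad p\ge2,\tag{1.2}$$
where $\mathbf U_p\to\infty$ as $b_{\min}\to0$. The best $H$ leaves a remainder $O(T^{-3p/(2p+1)})$.
* For $a>\sigma/2$, their Theorem 2.3 gives a similar bound, with remainder $o(1/T)$.
* For $\theta=(a,b)^\top$ in a compact set $\Theta\subset(\sigma/2,\infty)\times(0,\infty)$, their Theorem 3.2 and Corollary 3.3 give
$$\frac{2\sigma\max_\Theta(|F^{-1}|\operatorname{tr}F)^2}{T\min_\Theta\operatorname{tr}F}+o\Big(\frac1T\Big),\qquad F=\begin{pmatrix}2b/(2a-\sigma)&-1\\-1&a/b\end{pmatrix}.\tag{1.3}$$
Here $|\cdot|$ is the Euclidean norm. In this case they prove first-order optimality for losses weighted by $F$, but not for the quadratic loss in which (1.3) is stated.

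### 1.2. Main contributions

We improve all three bounds.

In the scalar problems we remove the truncation term (Theorems 2.2 and 2.3). For example, for **every** $T>0$ we obtain
$$\sup_{0\le b\le b_{\max}}\mathbf E_b(\widetilde b-b)^2\le\frac{\sigma(b_{\max}+2/T)}{aT+x}.$$

In the two-dimensional problem we allow any compact $\Theta\subset(0,\infty)^2$. We replace (1.3) by $v_*/T+CT^{-3/2}$ (Theorem 3.2 and Corollary 3.3), where $v_*=\max_\Theta v$ and
$$v(\theta)=\begin{cases}a(2a-\sigma)/b+2b,&a\ge\sigma/2,\\ \sigma b/a,&a\le\sigma/2.\end{cases}\tag{1.4}$$
If $\Theta$ is the closure of its interior, neither $v_*$ nor the mean duration of the procedure can be reduced to first order (Theorem 3.4).

Theorem 3.5 lowers the guarantee further, to $v_*/T-(\kappa+o(1))T^{-4/3}$ with an explicit $\kappa>0$. It applies to every set considered in BNP. The constant $\kappa$ is optimal for intervals and smooth domains.

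Some of the tools are borrowed. The modification of the MLE at the first zero of $X$ goes back to Overbeck (1998). The link between second-order minimax risks and eigenvalue problems is due to Levit (1980) and Bickel (1981). An Airy term of order $n^{-4/3}$ was obtained for randomized experiments by Sudijono, Dobriban and Tchetgen Tchetgen (2026). Theorem 3.5 follows their scheme, which pairs nonlinear shrinkage with the van Trees inequality.

### 1.3. Organisation of the paper

Section 2 treats the scalar problems and Section 3 the two-dimensional one. Section 4 proves the inequalities for the CIR process on which both rely. Section 5 concludes. The Appendix contains the lower bound, standard facts on (1.1), and the proof of Lemma 3.1.

## 2. Scalar truncated sequential procedures

### 2.1. Guaranteed estimation

Throughout, $c=a-\sigma/2$, $c_+=\max(c,0)$, $\ell_t=\ln(X_t/x)$ and $T_0=\inf\{t:X_t=0\}$. Recall that $T_0=\infty$ when $c\ge0$. Put
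$$A_t=\int_0^t\frac{ds}{X_s},\quad B_t=\int_0^tX_s\,ds,\quad M_t=\int_0^t\sqrt{\sigma/X_s}\,dW_s,\quad N_t=\int_0^t\sqrt{\sigma X_s}\,dW_s,$$
where $M$ is defined for $t<T_0$. By (1.1) and Itô's formula,
$$X_t-x=at-bB_t+N_t,\qquad \ell_t=cA_t-bt+M_t\quad(t<T_0).\tag{2.1}$$
We can write $M_t=\sqrt\sigma\,\beta(A_t)$ for a Brownian motion $\beta$. If $T_0<\infty$, then $\ell_t\to-\infty$ as $t\uparrow T_0$, so (2.1) forces $A_{T_0}=\infty$. Hence $A_t<\infty$ exactly when $t<T_0$.

BNP set the estimator to zero when the deadline comes first. We use the largest admissible parameter value instead. The following lemma then compares the resulting error with the martingale on the truncation event.

**Lemma 2.1.** *Let $\mathbf EY^2\le\sigma H$ and $d\ge0$. If an event $D$ satisfies $\mathbf E[Y\mathbf 1_D]\ge dH\,\mathbf P(D)$, then*
$$\mathbf E\big(H^{-1}Y\mathbf 1_{D^c}+d\,\mathbf 1_D\big)^2\le\sigma/H.$$

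*Proof.* Jensen's inequality gives $d^2\mathbf P(D)\le H^{-2}\mathbf E[Y^2\mathbf 1_D]$. So the left side is at most $H^{-2}\mathbf EY^2$. ∎

First let $a$ be known and $\theta=b$. Set $\tau_H=\inf\{t:B_t\ge H\}$, stop at $\tau_H\wedge T$, and define
$$\widetilde\theta_{H,T}=\frac{a\tau_H+x-X_{\tau_H}}{H}\,\mathbf 1_{\{\tau_H\le T\}}+b_{\max}\mathbf 1_{\{\tau_H>T\}}.\tag{2.2}$$

**Theorem 2.2.** *For all $a>0$, $T>0$ and*
$$0<H\le H_T^*:=\frac{aT+x}{b_{\max}+2/T},$$
*the estimator (2.2) satisfies*
$$\sup_{0\le\theta\le b_{\max}}\mathbf E_\theta(\widetilde\theta_{H,T}-\theta)^2\le\frac\sigma H.$$

*Proof.* Take $Y=-N_{\tau_H\wedge T}$, $D=\{\tau_H>T\}=\{B_T<H\}$ and $d=b_{\max}-b$. Then $\mathbf E_\theta Y^2\le\sigma H$. By (2.1), the error equals $Y/H$ on $D^c$ and $d$ on $D$.

On $D$ we have $Y=aT+x-X_T-bB_T$. Theorem 4.1 gives $\mathbf E_\theta[X_T\mathbf 1_D]\le(2H/T)\mathbf P_\theta(D)$. Therefore
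$$\mathbf E_\theta[Y\mathbf 1_D]\ge\big(aT+x-(b+2/T)H\big)\mathbf P_\theta(D)\ge dH\,\mathbf P_\theta(D),$$
and Lemma 2.1 applies. ∎

**Remark 1.** The stopping time is the same as in BNP, and the theorem covers every $H$ for which (1.2) is informative. Indeed, $H>H_T^*$ implies $aT/b_{\max}-H<2a/b_{\max}^2$. The definition of $\mathbf U_p$ in BNP gives $\mathbf U_p\ge\frac23b_{\max}^2(3a/b_{\max}^2)^{2p}$. For such $H$, the bound (1.2) therefore exceeds the trivial bound $b_{\max}^2$.

Now let $b>0$ be known and $\theta=a\in[a_{\min},a_{\max}]$, where $0<a_{\min}<a_{\max}$. Set $\tau_H=\inf\{t:A_t\ge H\}$, stop at $\tau_H\wedge T$, and define
$$\widetilde\theta_{H,T}=\Big(\frac\sigma2+\frac{b\tau_H+\ell_{\tau_H}}H\Big)\mathbf 1_{\{\tau_H\le T\}}+a_{\max}\mathbf 1_{\{\tau_H>T\}}.\tag{2.3}$$
Let $\psi$ denote the digamma function.

**Theorem 2.3.** *For all $T>0$ and*
$$0<H\le H_T^*:=\frac{\psi(2a_{\min}/\sigma)+\ln\dfrac{\sigma(e^{bT}-1)}{2bx}}{a_{\max}-\min(a_{\min},\sigma/2)},$$
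*the estimator (2.3) satisfies*
$$\sup_{a_{\min}\le\theta\le a_{\max}}\mathbf E_\theta(\widetilde\theta_{H,T}-\theta)^2\le\frac\sigma H.$$

*Proof.* Since $\tau_H\wedge T<T_0$, we may take $Y=M_{\tau_H\wedge T}$, and $\mathbf E_\theta Y^2\le\sigma H$. Let $D=\{A_T<H\}$ and $d=a_{\max}-a$. The error again equals $Y/H$ on $D^c$ and $d$ on $D$.

On $D$ we have $Y=bT+\ell_T-cA_T\ge bT+\ell_T-c_+H$. Theorem 4.2 yields
$$\mathbf E_\theta[Y\mathbf 1_D]\ge\Big(\psi(2a/\sigma)+\ln\frac{\sigma(e^{bT}-1)}{2bx}-c_+H\Big)\mathbf P_\theta(D).$$
The function $\psi$ is increasing, and $d+c_+=a_{\max}-\min(a,\sigma/2)$. Hence the right side is at least $dH\,\mathbf P_\theta(D)$, and Lemma 2.1 applies. ∎

### 2.2. Optimality properties

A sequential procedure $(\tau,\widehat\theta)$ consists of a stopping time of $X$ and an estimator based on $(X_t)_{t\le\tau}$. In each of the three problems, define
$$\mathcal R_T(\Theta)=\inf\Big\{\sup_{\theta\in\Theta}\mathbf E_\theta|\widehat\theta-\theta|^2:\ \sup_{\theta\in\Theta}\mathbf E_\theta\tau\le T\Big\}.$$
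In the scalar problems, the inverse Fisher information per unit time is $\Sigma=v=\sigma b/a$ when $\theta=b$, and $\Sigma=v=\sigma c/b$ when $\theta=a$. We always write $v_*=\max_\Theta v$.

**Corollary 2.4.** *Let $\Theta$ be a non-degenerate compact interval, with $a_{\min}\ge\sigma/2$ if $\theta=a$. Then, as $T\to\infty$,*
$$\frac{v_*}T-O(T^{-4/3})\le\mathcal R_T(\Theta)\le\frac\sigma{H_T^*}=\frac{v_*}T+O(T^{-2}).$$

*Proof.* The upper bound is Theorem 2.2 or 2.3. For the lower bound, apply Proposition A.1 at the right endpoint of $\Theta$, with $\phi$ supported in $(-\infty,0)$. ∎

## 3. Two-dimensional truncated sequential estimation

### 3.1. Guaranteed estimation

Let $\theta=(a,b)^\top$ belong to a compact set $\Theta\subset(0,\infty)^2$. The letter $C$ denotes constants depending only on $\Theta,\sigma,x$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbf P_\theta)$.

The arithmetic and harmonic means of the path, and their limits, are
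$$m_t=B_t/t,\qquad h_t=t/A_t,\qquad m=a/b,\qquad h=c_+/b.$$
Almost surely $m_t>h_t$ for all $t>0$, because the path is not constant. Also, $m-h=\min(a,\sigma/2)/b$ is bounded away from zero on $\Theta$.

Put $z_t=(X_t-x)/t$. For $t<T_0$ put $y_t=\sigma/2+\ell_t/A_t$ and $\zeta_t=M_t/A_t$. For $t\ge T_0$ put $y_t=\lim_{s\uparrow T_0}y_s$ and $\zeta_t=0$. This limit equals $a$, by (2.1) and because $\beta(s)/s\to0$. Thus, for all $t>0$,
$$y_t=a-bh_t+\zeta_t,\qquad z_t=a-bm_t+N_t/t.$$
Define the functions
$$Q(m,h)=\frac1{m-h}\begin{pmatrix}m&-h\\1&-1\end{pmatrix},\qquad\nu(m,h)=\frac{1+mh}{m-h},$$
and the estimator $\widehat\theta_t=Q(m_t,h_t)(y_t,z_t)^\top$. It is the MLE before $T_0$, and for all $t>0$
$$\widehat\theta_t-\theta=Q(m_t,h_t)\,(\zeta_t,\ N_t/t)^\top.\tag{3.1}$$
With $Q=Q(m,h)$, set
$$K=\begin{pmatrix}h&h\\h&m\end{pmatrix},\qquad\Sigma(\theta)=\sigma QKQ^\top=\frac\sigma{m-h}\begin{pmatrix}mh&h\\h&1\end{pmatrix}.$$
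Then $\operatorname{tr}\Sigma=\sigma\nu(m,h)$ is the function $v$ of (1.4). For $a>\sigma/2$ we have $\Sigma=\sigma F^{-1}$.

Let $\Gamma_t=\nu(m_t,h_t)/t$. Before $T_0$ it equals $\operatorname{tr}G_t^{-1}$, where
$$G_t=\begin{pmatrix}A_t&-t\\-t&B_t\end{pmatrix}$$
is non-decreasing in the matrix order. After $T_0$ it equals $1/B_t$, and it is continuous at $T_0$. Hence $\Gamma$ is non-increasing.

Let $\Pi$ be the Euclidean projection onto the convex hull of $\Theta$. Our procedure is
$$\widetilde\tau_{H,T}=\inf\{t>0:\Gamma_t\le1/H\}\wedge T,\qquad\widetilde\theta_{H,T}=\Pi\big(\widehat\theta_{\widetilde\tau_{H,T}}\big).\tag{3.2}$$
Its analysis rests on the following expansion, which is uniform across the boundary $a=\sigma/2$. The proof is in Appendix A.3.

**Lemma 3.1.** *Write $\tau=\widetilde\tau_{H,T}$ and $n=\min(T,Hv(\theta)/\sigma)$. There is $n_0=n_0(\Theta,\sigma,x)$ with the following property. Whenever $\theta\in\Theta$ and $n\ge n_0$, there exist an event $\Omega$ and a centred random vector $\xi$ such that*
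$$\mathbf P_\theta(\Omega^c)\le Cn^{-2},\qquad\|(\tau-n)\mathbf 1_\Omega\|_2\le C\sqrt n,\qquad\|(\widehat\theta_\tau-\theta-\xi)\mathbf 1_\Omega\|_2\le C/n,$$
$$|\mathbf E_\theta\xi\xi^\top-\Sigma(\theta)/n|\le Cn^{-3/2},\qquad\|\xi\|_4\le Cn^{-1/2}.$$

**Theorem 3.2.** *For every compact $\Theta\subset(0,\infty)^2$, all $H,T>0$ and all $\theta\in\Theta$,*
$$\mathbf E_\theta|\widetilde\theta_{H,T}-\theta|^2\le\max\Big(\frac\sigma H,\frac{v(\theta)}T\Big)+\frac C{(H\wedge T)^{3/2}}.$$

*Proof.* The maximum equals $v(\theta)/n$, and $n\ge(H\wedge T)/C$. The projection does not increase the error, and it bounds the error by $\operatorname{diam}\Theta$. This settles the case $n<n_0$. For $n\ge n_0$, Lemma 3.1 bounds the risk by
$$(\|\xi\|_2+C/n)^2+Cn^{-2}\le v(\theta)/n+Cn^{-3/2}.\qquad∎$$

**Corollary 3.3.** *For $T\ge1$ and $H=\sigma T/v_*$,*
$$\sup_{\Theta}\mathbf E_\theta|\widetilde\theta_{H,T}-\theta|^2\le\frac{v_*}T+\frac C{T^{3/2}},\qquad\sup_\Theta\mathbf E_\theta\Big|\frac{\widetilde\tau_{H,T}}T-\frac{v(\theta)}{v_*}\Big|\le\frac C{\sqrt T}.$$

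*Proof.* Here $n=Tv(\theta)/v_*$. The first bound is Theorem 3.2. The second follows from Lemma 3.1 and $|\widetilde\tau_{H,T}-n|\le T$. ∎

**Remark 2.** To compare with (1.3), evaluate $F$ at a maximizer $(a,b)$ of $v$, and let $f_1,f_2$ be its diagonal entries. The ratio of the constant in (1.3) to $v_*$ is at least
$$\frac{2|F^{-1}|^2\operatorname{tr}F}{\operatorname{tr}F^{-1}}=\frac{2(f_1^2+f_2^2+2)}{f_1f_2-1}\ge4\Big(\frac{4a}\sigma-1\Big)>4.$$
For $\sigma=0.01$ and $(a,b)=(0.02,0.5)$, the ratio exceeds $6000$.

### 3.2. Optimality properties

We first show that both leading terms in Corollary 3.3 are optimal.

**Theorem 3.4.** *Let $\Theta$ be the closure of its interior. Then $T\mathcal R_T(\Theta)\to v_*$. Moreover, if procedures $(\tau_T,\widehat\theta_T)$ have maximal risk at most $(v_*+o(1))/T$ on $\Theta$, then for every closed ball $U\subset\Theta$*
$$\liminf_{T\to\infty}\ \sup_{\theta\in U}\frac{\mathbf E_\theta\tau_T}T\ge\frac{\max_Uv}{v_*}.$$

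*Proof.* At an interior point $\vartheta$ with $a>\sigma/2$, Proposition A.1 gives $\liminf T\mathcal R_T(\Theta)\ge v(\vartheta)$. If $a<\sigma/2$, fix $a$ and apply the proposition to the scalar problem $\theta=b$, which has the same $v$. Such points are dense in $\Theta$, and Corollary 3.3 gives the matching upper bound.

Suppose the second claim fails. Then, along a subsequence, $\sup_U\mathbf E_\theta\tau_T\le qT$ for some $0<q<\max_Uv/v_*$. By the first claim applied to $U$, the maximal risk is at least $(\max_Uv+o(1))/(qT)$. This contradicts the assumption. ∎

For the second-order result, put $\Theta_*=\{\theta\in\Theta:v(\theta)=v_*\}$ and assume:

**C₁)** *$\Theta_*$ does not meet the line $a=\sigma/2$.*

This holds for every set considered in BNP. Off that line, $\lambda(\theta)=|\Sigma(\theta)\nabla v(\theta)|$ is smooth and positive. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set
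$$\lambda_*=\min_{\Theta_*}\lambda,\qquad\mu=(2\lambda_*)^{2/3},\qquad\kappa=\omega\mu.$$
The matching lower bound needs one more condition, which holds for domains with a $C^2$ boundary.

**C₂)** *Some $\vartheta\in\Theta_*$ with $\lambda(\vartheta)=\lambda_*$ lies on the boundary of a closed ball contained in $\Theta$.*

**Theorem 3.5.** *Assume C₁). Let $\tau_T^*$ be the stopping time (3.2) with $H=\sigma T(1+T^{-1/4})/v_*$. Then $\tau_T^*\le T$ and*
$$\sup_\Theta\mathbf E_\theta|\tau_T^*/T-v(\theta)/v_*|=O(T^{-1/4}).$$
*There are estimators $\theta_T^*$, based on the path up to $\tau_T^*$, such that*
$$\sup_\Theta\mathbf E_\theta|\theta_T^*-\theta|^2\le\frac{v_*}T-\frac{\kappa+o(1)}{T^{4/3}}.\tag{3.3}$$
*If C₂) also holds, then*
$$\mathcal R_T(\Theta)=\frac{v_*}T-\frac{\kappa+o(1)}{T^{4/3}}.\tag{3.4}$$

*Proof.* The duration bound follows from Lemma 3.1, as in Corollary 3.3. Put $\delta=T^{-1/3}$ and fix $\varepsilon>0$. Constants in this proof may depend on $\varepsilon$.

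*Step 1: a shrinkage function.* The function $\varphi(s)=\mathrm{Ai}((s-\kappa+\varepsilon)/\mu)$ is positive for $s>-\varepsilon$ and solves $4\lambda_*^2\varphi''=(s-\kappa+\varepsilon)\varphi$. Hence $\gamma_0=2\lambda_*\varphi'/\varphi$ satisfies
$$2\lambda_*\gamma_0'+\gamma_0^2=s-\kappa+\varepsilon.$$
By the standard Airy asymptotics, $\gamma_0(s)=O(\sqrt s)$ as $s\to\infty$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge\kappa$ put $\gamma(s)=\chi(s/R)\gamma_0(s)$. On $[R,\infty)$,
$$2\lambda_*\gamma'+\gamma^2\le\chi(s/R)(s-\kappa+\varepsilon)+O(R^{-1/2}).$$
Fix $R$ large, and cut $\gamma$ off inside $(-\varepsilon,0)$ as well. We obtain $\gamma\in C_c^\infty(\mathbb R)$ with
$$2\lambda_*\gamma'(s)+\gamma^2(s)\le s-\kappa+2\varepsilon\qquad(s\ge0).\tag{3.5}$$

*Step 2: the estimator.* Choose a smooth vector field $w$, compactly supported in $(0,\infty)^2\setminus\{a=\sigma/2\}$, that equals $-\lambda_*\Sigma\nabla v/\lambda^2$ near $\Theta_*$. Define
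$$g(\cdot)=\delta^2\gamma\Big(\frac{v_*-v(\cdot)}\delta\Big)w(\cdot),\qquad\theta_T^*=\Pi\big(\widehat\theta+g(\widehat\theta)\big),\qquad\widehat\theta=\widehat\theta_{\tau_T^*},$$
where $g$ is extended by zero. Its size and derivatives satisfy $|g|\le C\delta^2$, $|g'|\le C\delta$ and $|g''|\le C$. With $\xi$ from Lemma 3.1, Taylor's formula gives
$$\widehat\theta+g(\widehat\theta)-\theta=g(\theta)+\xi+g'(\theta)\xi+O\big(|\xi|^2+|\widehat\theta-\theta-\xi|\big).$$
Here $n$ is of order $T$. The last term is $O(1/T)$ in $L^2$ on $\Omega$, and the sum of the others is $O(T^{-1/2})$ in $L^2$. Since $\xi$ is centred, uniformly on $\Theta$,
$$\mathbf E_\theta|\theta_T^*-\theta|^2\le\frac{v(\theta)+2\operatorname{tr}(g'(\theta)\Sigma(\theta))}n+|g(\theta)|^2+O(T^{-3/2}).\tag{3.6}$$

Let $s=(v_*-v(\theta))/\delta\ge0$. Suppose first that $s\le2R$. For large $T$ we then have $n=T$. By compactness, $\theta$ is within $o(1)$ of $\Theta_*$, so
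$$|w(\theta)|\le1+o(1),\qquad\operatorname{tr}(g'\Sigma)=\delta\lambda_*\gamma'(s)+O(\delta^2).$$
By (3.5), the right side of (3.6) is at most
$$\frac{v_*}T+\delta^4\big(-s+2\lambda_*\gamma'(s)+\gamma^2(s)+o(1)\big)\le\frac{v_*}T-\delta^4\big(\kappa-2\varepsilon-o(1)\big).$$
If $s>2R$, then $g$ and $g'$ vanish at $\theta$, and for large $T$
$$\frac{v(\theta)}n=\max\Big(\frac{v(\theta)}T,\frac{v_*}{T(1+T^{-1/4})}\Big)\le\frac{v_*}T-\kappa\delta^4.$$
Letting $\varepsilon\to0$ sufficiently slowly with $T$ proves (3.3).

*Step 3: the lower bound.* Take $\vartheta$ from C₂), and suppose first that $a>\sigma/2$ there. Put $l(u)=-\nabla v(\vartheta)^\top u$. Since $\vartheta$ maximizes $v$ on the ball, the inner normal at $\vartheta$ has the direction of $-\nabla v(\vartheta)$. So Proposition A.1 applies to every normalized $\phi\in C_c^\infty(\{l>0\})$.

Take $\phi(u)$ proportional to $\phi_1(l(u))\phi_2(u_\perp/r)$, where $u_\perp$ is the coordinate orthogonal to $\nabla v(\vartheta)$. As $r\to\infty$, the functional in that proposition satisfies
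$$\mathcal E(\phi)\to\frac{\int_0^\infty(4\lambda_*^2\phi_1'^2+s\phi_1^2)\,ds}{\int_0^\infty\phi_1^2\,ds}.$$
The function $\mathrm{Ai}((s-\kappa)/\mu)$ vanishes at $0$ and decays rapidly. Integration by parts shows that its quotient equals $\kappa$. Approximating it by $\phi_1\in C_c^\infty(0,\infty)$ gives (3.4).

If $a<\sigma/2$ at $\vartheta$, then $\partial_bv>0$. So the ball contains a segment with $a$ fixed and upper endpoint $\vartheta$. The scalar problem $\theta=b$ on this segment has the same $v$ and the same $\lambda=\sigma^2b/a^2$. The argument above applies to it in dimension one. ∎

**Remark 3.** The scalar problems also have the form (3.1)–(3.2):

* For $\theta=b>0$, take $\widehat\theta_t=(a-z_t)/m_t$, $Q=(0,-1/m)$ and $\nu=1/m$.
* For $\theta=a>\sigma/2$, take $\widehat\theta_t=y_t+bh_t$, $Q=(1,0)$ and $\nu=h$.

Besides (3.1), the proof of Lemma 3.1 uses only the smoothness of $Q$ and $\nu>0$, the monotonicity of $\Gamma$, and the identities $\Sigma=\sigma QKQ^\top$ and $v=\sigma\nu$. These hold in both cases, and $v$ is smooth with $v'>0$. Thus (3.3) and (3.4) hold on every non-degenerate compact interval, with
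$$\kappa=\omega\Big(\frac{2\sigma^2b_{\max}}{a^2}\Big)^{2/3}\quad(\theta=b),\qquad\kappa=\omega\Big(\frac{\sigma^2(2a_{\max}-\sigma)}{b^2}\Big)^{2/3}\quad(\theta=a).$$

## 4. Conditional and concentration inequalities for the CIR model

The first two results control $X_T$ on the truncation events. The facts (F1)–(F3) are stated in Appendix A.2.

**Theorem 4.1.** *For $a>0$, $b\ge0$ and $H,T>0$,*
$$\mathbf E\big[X_T\mathbf 1_{\{B_T<H\}}\big]\le\frac2T\,\mathbf E\big[B_T\mathbf 1_{\{B_T<H\}}\big].$$

*Proof.* For $q>1$, the process $X_{qt}/q$ solves (1.1) with parameters $(a,qb,\sigma)$ and initial value $x/q$. By (F1) it is stochastically dominated by $X$. Its integral over $[0,T]$ is $B_{qT}/q^2$. Therefore
$$\mathbf E[B_{qT}\wedge H-B_T\wedge H]\le\mathbf E[(q^2B_T)\wedge H-B_T\wedge H]\le(q^2-1)\,\mathbf E\big[B_T\mathbf 1_{\{B_T<H\}}\big].$$
Divide by $q-1$ and let $q\downarrow1$. The integrand on the left is non-negative and tends to $TX_T\mathbf 1_{\{B_T<H\}}$. Fatou's lemma completes the proof. ∎

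**Theorem 4.2.** *For $a,b,H,T>0$,*
$$\mathbf E\big[(bT+\ell_T)\mathbf 1_{\{A_T<H\}}\big]\ge\Big(\psi(2a/\sigma)+\ln\frac{\sigma(e^{bT}-1)}{2bx}\Big)\mathbf P(A_T<H).$$

*Proof.* By (F1) and (F2), $\ell_T$ is integrable and $bT+\mathbf E\ell_T$ is at least the bracket on the right. It remains to show that $\ell_T$ and $\mathbf 1_{\{A_T<H\}}$ have non-negative covariance.

By (F1), the transition law of $X$ is stochastically increasing in the starting point. Successive quantile transforms therefore represent $(X_{iT/j})_{1\le i\le j}$ as a coordinatewise non-decreasing function of independent uniform variables. Bounded non-decreasing functions of independent variables have non-negative covariance (Esary, Proschan and Walkup 1967). Hence
$$\operatorname{Cov}\Big(f(X_T),\ g\Big(\frac Tj\sum_{i=1}^j\min(X_{iT/j}^{-1},r)\Big)\Big)\ge0$$
for bounded non-decreasing $f$ and continuous non-increasing $g$ vanishing on $[H,\infty]$. Now let $j\to\infty$, then $r\to\infty$, then $g\uparrow\mathbf 1_{[0,H)}$. Finally let $f$ run through truncations of $\ln(\cdot/x)$. Dominated convergence applies at each step. ∎

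The next result uses no negative moment of $X$ of order one or higher. This is why it is uniform near $a=\sigma/2$.

**Theorem 4.3.** *Let $\Theta\subset(0,\infty)^2$ be compact. For all $\theta\in\Theta$ and all real $n\ge n_0(\Theta)$, there is an event $\Omega_0$ with $\mathbf P_\theta(\Omega_0^c)\le Cn^{-2}$ such that, for $I=[n/2,2n]$,*
$$\Big\|\mathbf 1_{\Omega_0}\sup_I|m_t-m|\Big\|_4\le\frac C{\sqrt n},\qquad\Big\|\mathbf 1_{\Omega_0}\sup_I\big(|\zeta_t|+|h_t-h|\big)\Big\|_4\le C\Big(\sqrt{\frac hn}+\frac1n\Big).\tag{4.1}$$
*Moreover,*
$$\|B_{2n}\|_2\le Cn,\qquad\text{and}\qquad\|hA_{2n}\|_2\le Cn\ \text{ if }h\ge1/n.\tag{4.2}$$

*Proof.* Take $n_0\ge4$ with $b\sqrt{n_0}\ge8$ on $\Theta$. Let $J$ be the set of integers in $[n/4,3n]$, and put
$$\Omega_0=\{|\ell_j|+|X_j-x|\le\sqrt n\ \text{ for all }j\in J\}.$$
By (F3) with $p=6$, we have $\mathbf P_\theta(\Omega_0^c)\le Cn^{-2}$.

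*The arithmetic mean.* By (F3), $\|B_{3n}\|_2\le Cn$. The Burkholder–Davis–Gundy (BDG) inequality then gives $\|\sup_{t\le3n}|N_t|\|_4\le C\sqrt n$. Since $b(m_j-m)=(N_j+x-X_j)/j$, the first bound in (4.1) holds for the maximum over $J$.

*The process $\zeta$.* Let $i=\min J$ and $\zeta^*=\sup_{t\ge i}|\zeta_t|$. Fix $u>0$ and put $s_0=bn/(8(c_++u))$. On $\Omega_0\cap\{\zeta^*>u\}$ we have $A_i<\infty$, and (2.1) gives
$$c_+A_i+\sqrt\sigma\beta(A_i)\ge bi-\sqrt n\ge bn/8.$$
There are two cases:

* If $A_i\le s_0$, then $\sup_{s\le s_0}\sqrt\sigma\beta(s)\ge us_0$.
* If $A_i>s_0$, then $\sup_{s\ge s_0}\sqrt\sigma|\beta(s)|/s>u$.

Apply the exponential maximal inequality to $\beta$ in the first case, and to the Brownian motion $s\beta(1/s)$ in the second. This gives
$$\mathbf P_\theta(\Omega_0,\ \zeta^*>u)\le3e^{-u^2s_0/(2\sigma)}=3\exp\Big(-\frac{bnu^2}{16\sigma(c_++u)}\Big).$$
Integrating in $u$ yields $\|\zeta^*\mathbf 1_{\Omega_0}\|_4\le C(\sqrt{h/n}+1/n)$.

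*The harmonic mean.* Let $j\in J$. If $A_j=\infty$, then $c<0$ and $h_j=h=0$. Otherwise (2.1) gives $bh_j-c=\zeta_j-h_j\ell_j/j$. Since $h_j\ge0$, on $\Omega_0$ we have
$$b|h_j-h|\le|bh_j-c|\le\zeta^*+4(h+|h_j-h|)/\sqrt n.$$
Hence $|h_j-h|\le(2/b)(\zeta^*+4h/\sqrt n)$.

For $t\in[j,j+1]$, monotonicity of $A$ and $B$ gives
$$\tfrac j{j+1}m_j\le m_t\le\tfrac{j+1}jm_{j+1},\qquad\tfrac j{j+1}h_{j+1}\le h_t\le\tfrac{j+1}jh_j.$$
This extends the bounds from $J$ to $I$ and proves (4.1).

*The bound on $A$.* For $c>0$, the variable $V=\sup_s(-\sqrt\sigma\beta(s)-cs/2)$ is exponential with mean $\sigma/c$. By (2.1),
$$cA_{2n}\le2(2bn+|\ell_{2n}|+V).$$
If $h\ge1/n$, then $\|V\|_2\le Cn$, and (4.2) follows. ∎

## 5. Conclusion

* In the scalar problems, truncation costs nothing in guaranteed accuracy for $H\le H_T^*$. These bounds are explicit.
* In the two-dimensional problem, one stopping rule attains the optimal leading constant and mean duration, uniformly across the Feller boundary. We have not computed the constant $C$ in the remainder. The corresponding bound of BNP also contains an unspecified constant.
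* Under C₁), the guarantee falls below $v_*/T$ for large $T$. Its second term is optimal for intervals and under C₂). If the maximizers of $v$ are corners of $\Theta$, the bound (3.3) remains valid, but we do not claim that $\kappa$ is optimal.

## A. Appendix

### A.1. A lower bound for sequential procedures

The following is a sequential form of the van Trees argument; see Gill and Levit (1995).

**Proposition A.1.** *Consider any of the three problems, of dimension $k\in\{1,2\}$. Let $\vartheta$ be a point with $b>0$, and with $a>\sigma/2$ if $a$ is unknown. Let $\phi\in C_c^\infty(\mathbb R^k)$ satisfy $\int\phi^2=1$ and $\vartheta+\delta\operatorname{supp}\phi\subset\Theta$ for all small $\delta>0$. Then*
$$\mathcal R_T(\Theta)\ge\frac{v(\vartheta)}T-\frac{\mathcal E(\phi)}{T^{4/3}}-O(T^{-5/3}),$$
*where*
$$\mathcal E(\phi)=\int\big(4|\Sigma(\vartheta)\nabla\phi|^2-\nabla v(\vartheta)^\top u\ \phi^2\big)\,du.$$

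*Proof.* We treat $k=2$. For $k=1$, keep only the relevant coordinate. Let $\delta=T^{-1/3}$ and take the prior $\pi(\theta)=\delta^{-k}\phi^2((\theta-\vartheta)/\delta)$. Consider a procedure with bounded risk and $\mathbf E_\theta\tau\le T$.

By Girsanov's theorem, the laws of $(X_t)_{t\le\tau}$ for $\theta\in\operatorname{supp}\pi$ are equivalent. Their density $L(\theta)$ has score $\sigma^{-1}(M_\tau,-N_\tau)^\top$.

Apply (2.1) at localizing times $\tau_j\uparrow\tau$. We have $0\le\mathbf E_\theta X_{\tau_j}\le x+aT$. Using Jensen's inequality for $\ell_{\tau_j}$ and letting $j\to\infty$, we get
$$b\,\mathbf E_\theta B_\tau\le a\,\mathbf E_\theta\tau+x,\qquad c\,\mathbf E_\theta A_\tau\le b\,\mathbf E_\theta\tau+\ln(1+aT/x).$$
So the score is centred, and its covariance satisfies
$$\sigma^{-1}\mathbf E_\theta G_\tau\preceq T\,\Sigma(\theta)^{-1}+C\ln(2+T)\,\mathrm{Id}.$$

Let $\overline{\mathbf E}$ denote expectation under the prior, and put $\eta=\nabla_\theta\ln(L\pi)$ and $e=\widehat\theta-\theta$. Integration by parts in $\theta$ gives $\overline{\mathbf E}\,e\eta^\top=\mathrm{Id}$. Let $S=\Sigma(\vartheta)$. Taking expectations in $|e|^2\ge2e^\top S\eta/T-|S\eta|^2/T^2$ yields
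$$\overline{\mathbf E}|e|^2\ge\frac1T\int\operatorname{tr}\big(2S-S\Sigma(\theta)^{-1}S\big)\pi\,d\theta-\frac4{T^2\delta^2}\int|S\nabla\phi|^2du-\frac{C\ln(2+T)}{T^2}.$$
Finally, $2S-S\Sigma^{-1}S=\Sigma-(\Sigma-S)\Sigma^{-1}(\Sigma-S)$. At $\theta=\vartheta+\delta u$, its trace is $v(\vartheta)+\delta\nabla v(\vartheta)^\top u+O(\delta^2)$. This gives the claim. ∎

### A.2. Properties of the CIR process

We use three standard facts. For the first two, see Revuz and Yor (1999, Chapters IX and XI).

**(F1)** Let $X,X'$ solve (1.1) with the same $a,\sigma,W$. If $0\le x'\le x$ and $b'\ge b\ge0$, then almost surely $X_t'\le X_t$ for all $t$.

**(F2)** If $X_0=0$, then $X_t$ has the gamma law with shape $2a/\sigma$ and scale $\sigma(1-e^{-bt})/(2b)$.

**(F3)** For every integer $p\ge1$, the quantities $\sup_{t\ge0}\mathbf E_\theta X_t^p$ and $\sup_{t\ge1}\mathbf E_\theta|\ell_t|^p$ are bounded on compact subsets of $(0,\infty)^2$.

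The first part of (F3) follows by induction from
$$\tfrac d{dt}\mathbf EX_t^p=p\big(a+\sigma(p-1)/2\big)\mathbf EX_t^{p-1}-pb\,\mathbf EX_t^p.$$
It controls the positive part of $\ell_t$. The negative part is controlled by (F1) and (F2).

### A.3. Proof of Lemma 3.1

Take $I$ and $\Omega_0$ from Theorem 4.3, and put
$$Z=\sup_I(|m_t-m|+|h_t-h|),\qquad\Omega=\Omega_0\cap\{Z\le\varepsilon_0\}.$$
Choose $\varepsilon_0>0$, depending only on $\Theta$ and $\sigma$, so small that on $\Omega$, for all $t\in I$,
$$|Q(m_t,h_t)-Q(m,h)|\le CZ,\qquad\Big|\frac{\nu(m_t,h_t)}{\nu(m,h)}-1\Big|\le C_0Z\le\frac14.$$
By (4.1), $\|Z\mathbf 1_{\Omega_0}\|_4\le Cn^{-1/2}$. Markov's inequality then gives $\mathbf P_\theta(\Omega^c)\le Cn^{-2}$.

*The stopping time.* Work on $\Omega$. For $n/2\le t<n(1-C_0Z)$ we have $\Gamma_t>\nu(m,h)/n\ge1/H$. Since $\Gamma$ is non-increasing and $T\ge n$, it follows that $\tau\ge n(1-C_0Z)$.

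If $n=T$, then $\tau\le n$. Otherwise $n=H\nu(m,h)$, and $\Gamma_t\le1/H$ at $t=n(1+C_0Z)$. In both cases
$$|\tau-n|\le C_0nZ\quad\text{on }\Omega.\tag{A.1}$$
This proves the bound on $\tau$, and shows that $\tau\in I$ on $\Omega$.

*The martingale term.* Let $\tau'=\tau\wedge2n$. Define
$$\Lambda_t=\begin{cases}(hM_t,N_t)^\top,&h\ge1/n,\\(0,N_t)^\top,&h<1/n,\end{cases}\qquad\xi=\frac{Q(m,h)\Lambda_{\tau'}}n.$$
By (4.2) and the BDG inequality, $\|\sup_{t\le2n}|M_t|\|_4\le C\sqrt{n/h}$ when $h\ge1/n$. In both cases $\|\sup_{t\le2n}|\Lambda_t|\|_4\le C\sqrt n$. Hence $\xi$ is centred and $\|\xi\|_4\le Cn^{-1/2}$.

*The remainder.* The vectors $(\zeta_\tau,N_\tau/\tau)^\top$ and $\Lambda_\tau/\tau$ differ only in the first coordinate.

* If $h<1/n$, the difference is $\zeta_\tau$. By (4.1), its $L^2$ norm on $\Omega$ is at most $C/n$.
* If $h\ge1/n$, the difference is $(h_\tau-h)M_\tau/\tau$. Its $L^2$ norm on $\Omega$ is at most $C\sqrt{h/n}\,\sqrt{n/h}\,/n=C/n$.

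By (A.1), $|Q(m_\tau,h_\tau)/\tau-Q(m,h)/n|\le CZ/n$ on $\Omega$. So (3.1) gives
$$\|(\widehat\theta_\tau-\theta-\xi)\mathbf 1_\Omega\|_2\le\frac Cn+\frac Cn\|Z\mathbf 1_\Omega\|_4\|\Lambda_{\tau'}\|_4\le\frac Cn.$$

*The covariance.* Since $\Sigma=\sigma QKQ^\top$, it suffices to show that $\mathbf E_\theta\langle\Lambda\rangle_{\tau'}=\sigma nK+O(\sqrt n)$.

Suppose $h\ge1/n$. The entries of $\langle\Lambda\rangle_{\tau'}/\sigma$ are $h^2A_{\tau'}$, $h\tau'$ and $B_{\tau'}$. By (4.2) and the Cauchy–Schwarz inequality, the event $\Omega^c$ contributes $O(1)$ to each. On $\Omega$ we use (A.1) together with
$$|B_\tau-nm|\le CnZ,\qquad|h^2A_\tau-h\tau|=hA_\tau|h-h_\tau|\le hA_{2n}Z.$$
Each of these bounds has expectation $O(\sqrt n)$ on $\Omega$.

If $h<1/n$, the entry $B_{\tau'}$ is treated in the same way. The other entries vanish, while their targets equal $nh<1$. ∎
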